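# A Quadratic Lower Bound on Function Evaluations for Complementarity Problems with a P-Matrix and a Diagonal Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the complementarity problem with $F(x)=Mx+\phi(x)$ can be solved when $M$ is a known $n\times n$ P-matrix and the continuous monotone diagonal function $\phi$ must be evaluated. For every $n\ge 6$ we construct a sparse, very ill-conditioned P-matrix on which every deterministic method needs, in the worst case, at least a constant times $n^2$ evaluations of single components of $\phi$ per digit of accuracy. The bound holds for every order of evaluation and any amount of linear algebra. It holds even if $\phi$ is Lipschitz continuous and derivatives and exact slope enclosures are supplied. A bisection method with computable error bounds attains the order $n^2$ for every P-matrix. Hence, if only evaluations are counted, the best asymptotic convergence factor per $n$ evaluations that deterministic methods can guarantee for all P-matrices is $1-\Theta(1/n)$.

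**Key words** Complementarity problems, P-matrix, linear convergence, lower bounds, error bounds.

**Mathematics Subject Classification** 90C33, 65Y20, 65G20

## 1 Introduction

Let $M$ be an $n\times n$ P-matrix and let
$$F(x)=Mx+\phi(x),\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T,$$
where each $\phi_k:R\to R$ is continuous and nondecreasing. We call such a function $\phi$ *admissible*. The complementarity problem
$$x\ge0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 \tag{1.1}$$
has exactly one solution $x^*$ [1, Lemma 2.1].

Alefeld and Chen [1] studied (1.1) for reaction terms that are not Lipschitz continuous at the origin. Their regularization converges for every P-matrix. Their projection method, which uses values and slope enclosures of $\phi$, is proved to converge linearly for the regularized problem when $M$ is an H-matrix with positive diagonal [1, Theorem 4.1]. The bound on the convergence factor depends on $M$ and on the slopes. Error bounds for a wider class of nonlinearities were later given in [2]. We ask how far the convergence theorem can be improved: which rate can be guaranteed on the whole class of P-matrices, if any method may be used?

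By a *method* we mean a deterministic rule that knows $M$ and learns about $\phi$ through *evaluations*. In one evaluation it chooses an index $k$ and a point $t$, depending on all earlier answers, and receives $\phi_k(t)$. After $N$ evaluations, $N=0,1,\dots$, it gives an approximation $x^N$. All other work is free. We count single components because a Gauss–Seidel or adaptive ordering may need far fewer of them than a method that evaluates the whole vector $\phi(x)$ at once.

**Example 1.1** If $M$ is diagonal, then (1.1) splits into $n$ scalar problems. Bisection gains one binary digit with $n$ evaluations, however ill-conditioned $M$ is and however steep $\phi$ is. For the optimality of scalar bisection, see [12].

One might expect a known linear coupling to add little to this count. For symmetric $M$, problem (1.1) is a convex program that can be written with a separable objective and linear constraints. For such programs, Dong, Jiang, Lee, Padmanabhan and Ye [5] obtain a number of oracle calls per digit that is nearly linear in the dimension. The standard lower bounds for optimization, root finding and fixed points [8, 9, 11] hide a function of many variables. They do not apply to (1.1), where only $n$ functions of one variable are unknown. We know of no published lower bound for (1.1) above the order $n$ per digit.

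We show that the correct order for P-matrices is $n^2$. For every $n\ge6$ there is a P-matrix $M$ with the following property. For every method there is an admissible $\phi$, with Lipschitz constant 1, such that
$$\|x^N-x^*\|\ \ge\ n^{-Cn}\,2^{-500N/n^2}\qquad\text{for all }N\ge0, \tag{1.2}$$
where $C$ is an absolute constant. The matrix has at most three nonzero entries in each row. They are $\pm1$ and one number of size $n^{-O(n)}$. Thus $M$ is very ill-conditioned, but it stays fixed as $N\to\infty$, and so does $\phi$.

Section 2 gives an error bound and a method whose error is $O(2^{-N/(2n^2)})$ for every P-matrix and every admissible $\phi$. Its purpose is to show that the exponent in (1.2) is sharp up to a constant. Section 3 introduces the matrix and a counting lemma. Section 4 proves (1.2) and extends it to derivatives, slope enclosures and regularized problems.

Several ideas come from elsewhere. Building a function while answering the evaluations is the resisting oracle technique of [11]. Local refinement of piecewise linear interpolants is familiar in separable optimization [7]. The count in Section 2 adapts the classical argument that bounds the depth of a decision tree by the square of the certificate size [3]. For Boolean functions, a nearly quadratic gap between deterministic and unambiguous query complexity was found in [6]. Our lower bound is analogous, but does not use that construction.

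The following notation is used throughout. We write $\|\cdot\|$ for the maximum norm and its operator norm, $e$ for the vector of ones, and $|I|$ for the length of an interval $I$. For $\alpha\le\beta$, $\operatorname{mid}(\alpha,\beta,t)$ is the point of $[\alpha,\beta]$ nearest to $t$.

A P-matrix is a matrix whose principal minors are all positive. Equivalently [4, Theorem 3.3.4],
$$c(M):=\min_{\|x\|=1}\ \max_{1\le i\le n}x_i(Mx)_i>0 .$$
This constant was used for error bounds in [10]. We put $\kappa=\|M\|/c(M)$.

## 2 Error bounds and a bisection method

In this section $M$ is any P-matrix and $\phi$ is admissible.

**Lemma 2.1** *Let $\psi$ be admissible, and let $y$ solve (1.1) with $\psi$ in place of $\phi$. If $y\ne x^*$, then there is an index $i$ such that*
$$\|y-x^*\|\le\kappa\,|y_i-x_i^*|$$
*and $\phi_i(t)\neq\psi_i(t)$ for every $t$ in the closed interval between $x_i^*$ and $y_i$.*

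Proof: Put $d=y-x^*$ and choose $i$ with $d_i(Md)_i\ge c(M)\|d\|^2$. The first assertion follows from $|(Md)_i|\le\|M\|\|d\|$. The complementarity conditions of the two problems give
$$d_i\big((Md)_i+\psi_i(y_i)-\phi_i(x_i^*)\big)\le0 .$$
Hence $d_i(\psi_i(y_i)-\phi_i(x_i^*))<0$. If $\phi_i$ and $\psi_i$ agreed at a point between $x_i^*$ and $y_i$, monotonicity would make this product nonnegative. ∎

Set $b=1+\|\phi(0)\|/c(M)$. If $\psi$ is admissible and $\psi(0)=\phi(0)$, the corresponding solution $y$ satisfies
$$y_i(My)_i=-y_i\psi_i(y_i)\le\|y\|\,\|\phi(0)\|,\qquad i=1,\dots,n.$$
Therefore $y\in[0,b)^n$. In particular, $x^*\in[0,b)^n$.

**Bisection Method**

**Initial Step** Evaluate $\phi(0)$ and $\phi(be)$. For each $i$, start with the partition of $[0,b)$ into one interval.

**Iteration** For $l=0,1,2,\dots$

**Step 1** Let $\psi_i^l$ interpolate $\phi_i$ linearly between the endpoints of the intervals of the $i$-th partition, and extend it by constants outside $[0,b]$. Compute the solution $y^l$ of (1.1) with $\psi^l$ in place of $\phi$.

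**Step 2** Let $J_i^l$ be the interval of the $i$-th partition that contains $y_i^l$. Set $\Delta_l=\max_i|J_i^l|$.

**Step 3** For each $i$, evaluate $\phi_i$ at the midpoint of $J_i^l$ and split $J_i^l$ into two half-open halves.

Step 1 needs no evaluations and can be done by examining finitely many linear pieces. We make no claim about its arithmetic cost.

**Theorem 2.1** *Let $M$ be a P-matrix and let $\phi$ be admissible. Then, for all $l\ge0$,*
$$\|y^l-x^*\|\le\kappa\Delta_l\qquad\text{and}\qquad \min_{0\le j\le l}\Delta_j\le b\,2^{\kappa+1-l/(2n)} .$$

Proof: The functions $\phi_i$ and $\psi_i^l$ agree at all partition points. If $y^l\ne x^*$, Lemma 2.1 therefore gives an index $i$ with
$$x_i^*\in J_i^l,\qquad \|y^l-x^*\|\le\kappa|J_i^l| . \tag{2.1}$$
This proves the first estimate.

Fix an integer $k\ge0$ and put $\delta=b2^{-k}$. Call $(i,J)$ *relevant* if $J$ is a dyadic subinterval of $[0,b)$ that is longer than $\delta$ and meets $[x_i^*-\kappa\delta,x_i^*+\kappa\delta]$. The number of relevant $(i,J)$ is at most
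$$n\sum_{j=0}^{k-1}\big(2+2\kappa2^{j-k}\big)\le2n(k+\kappa).$$

Suppose that $\Delta_l>\delta$. If $\|y^l-x^*\|\le\kappa\delta$, the longest of the intervals $J_i^l$ is relevant. Otherwise the interval in (2.1) is relevant. No interval is split twice, so $\Delta_l>\delta$ holds for at most $2n(k+\kappa)$ indices $l$.

The second estimate follows with $k=\lfloor l/(2n)-\kappa\rfloor$. If this number is negative, the estimate is trivial. ∎

The vector $y^l$ and the number $\Delta_l$ are known after $(l+2)n$ evaluations. For $N\ge 2n$, let $x^N$ be an available $y^l$ with the smallest $\Delta_l$. Then
$$\|x^N-x^*\|\le\kappa b\,2^{\kappa+3}\,2^{-N/(2n^2)}. \tag{2.2}$$

## 3 A cyclic P-matrix

Let $q\ge1$ be an integer, let $m=3q$, and let $\eta>0$. We group the coordinates of $R^{2m}$ into $m$ *pairs*. For $x=(v_1,u_1,\dots,v_m,u_m)^T$ put
$$z_{i+1}=v_i-u_i\quad(i=1,\dots,m),\qquad z_1=-z_{m+1}, \tag{3.1}$$
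and define $M_\eta$ by
$$(M_\eta x)_{2i-1}=\eta v_i-z_i,\qquad (M_\eta x)_{2i}=-z_{i+1}. \tag{3.2}$$
In block form,
$$M_\eta=\begin{pmatrix}A&&&-B\\ B&A&&\\ &\ddots&\ddots&\\ &&B&A\end{pmatrix},\qquad A=\begin{pmatrix}\eta&0\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}-1&1\\0&0\end{pmatrix}.$$

**Lemma 3.1** *For every $\eta>0$, $M_\eta$ is a P-matrix.*

Proof: Suppose that $x_k(M_\eta x)_k\le0$ for all $k$. Then $u_iz_{i+1}\ge0$, and
$$v_iz_i\ge\eta v_i^2,\qquad v_iz_{i+1}=u_iz_{i+1}+z_{i+1}^2\ge z_{i+1}^2 .$$
Thus, if $z_{i+1}\ne0$, both $v_i$ and $z_i$ are nonzero and have the sign of $z_{i+1}$.

If some $z_i$ were nonzero, it would follow that $z_1\neq0$, and hence $z_{m+1}\ne0$. The same implication would then give $z_1$ the sign of $z_{m+1}$, contrary to (3.1). So all $z_i$ vanish. This gives $v_i=0$ and $u_i=0$ for all $i$. ∎

The equation $M_\eta x+\phi(x)=0$ reads
$$\phi_{2i-1}(v_i)=z_i-\eta v_i,\qquad \phi_{2i}(v_i-z_{i+1})=z_{i+1}.$$
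If $\eta$ and the $z_i$ are small, the two functions of pair $i$ are taken at almost the same point, and their values are almost $z_i$ and $z_{i+1}$. Suppose both functions rise inside a common interval in which neither has been evaluated. A method cannot tell which of them rises first, so it cannot tell whether $z_{i+1}$ lies above or below $z_i$.

We shall keep about $q$ such intervals, at different levels, in each of $2q$ pairs. The solution will use one interval of each pair. The next lemma lets us choose these intervals so that they have received only a fraction $O(1/q)$ of the evaluations. For $a=1,\dots,2q$ let
$$\mathcal L_a=\{j\in\mathbb Z\ :\ |j|\le q,\ \ j\equiv q+a \pmod 2\}.$$

**Lemma 3.2** *Let the numbers $\nu(a,j)\ge0$, for $1\le a\le2q$ and $j\in\mathcal L_a$, have sum at most $T$. Then there are integers $j_0,\dots,j_{2q}$ in $[-q,q]$ such that*
$$j_{2q}=-j_0,\qquad j_a\in\mathcal L_a,\quad |j_a-j_{a-1}|=1\quad(a=1,\dots,2q),$$
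*and $\sum_{a=1}^{2q}\nu(a,j_a)\le 2T/(q+1)$.*

Proof: For $\tau=0,\dots,q$ consider the sequence $j_a=q-|a-2\tau|$. Each of these $q+1$ sequences lies in $[-q,q]$ and has the displayed properties. A given $(a,j)$ occurs in at most two of them. Their weights therefore add up to at most $2T$, and one of them has weight at most $2T/(q+1)$. ∎

## 4 Lower bound

Let $W$ be a positive even integer, and set
$$T=\tfrac12(q+1)W,\qquad P=2(q+1)(T+1),\qquad S=16PT,\qquad \Lambda=64P\,9^W .$$
We take the smallest $W$ for which
$$9^WS^q\le16^W. \tag{4.1}$$
Since $S\le16(q+1)^3W^2$, such a $W$ exists, and $W=O(q\log(q+1))$. We assume that
$$0<\eta\le\eta_0:=\frac1{2P\Lambda}. \tag{4.2}$$
Fix a method for $M=M_\eta$. We construct $\phi$ while the method runs.

At every moment, each $\phi_k$ is given by finitely many points of its graph, called *knots*. Consecutive knots $(t_0,\alpha)$ and $(t_1,\beta)$ must satisfy
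$$0\le\beta-\alpha<t_1-t_0. \tag{4.3}$$
Between them we set
$$\phi_k(t)=\operatorname{mid}\Big(\alpha,\ \beta,\ \frac{\alpha+\beta}2+t-\frac{t_0+t_1}2\Big),$$
and outside the extreme knots $\phi_k$ is constant. So $\phi_k$ is continuous and piecewise linear, with slopes 0 and 1. Knots are added but never moved or removed. A knot inserted between two consecutive knots changes the function only between these two.

The construction proceeds in *phases* of $T$ evaluations, and $q$ successive phases form an *epoch*. A phase starts with a point $\bar x$, a number $H>0$ and integers $d_1,\dots,d_m\ge0$. Put
$$\bar y=-M_\eta\bar x,\qquad r_i=3^{-d_i}\Lambda H .$$
The following condition will hold at the start of every phase.

**(A)** For each pair $i$ and each $k\in\{2i-1,2i\}$, the points $(\bar x_k-r_i,\ \bar y_k-H)$ and $(\bar x_k+r_i,\ \bar y_k+H)$ are consecutive knots of $\phi_k$. The function $\phi_k$ has not been evaluated in the *window* $[\bar x_k-r_i,\bar x_k+r_i]$.

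Within a phase we describe the graph of $\phi_k$ in local coordinates with origin $(\bar x_k,\bar y_k)$. By (A), the two functions of pair $i$ then coincide on $[-r_i,r_i]$. In Steps 1 and 2 we insert the same knots into both.

**Construction**

**Initial Step** Set $\bar x=2e$, $H=1/\Lambda$ and $d_i=0$. Give each $\phi_k$ just the two knots in (A). All windows are then $[1,3]$.

**Iteration** For each phase $s=0,1,2,\dots$

**Step 1 (Cells)** Choose $2q$ pairs $i_1<\dots<i_{2q}$ with $d_i<W$ and call them *active*. Call the other pairs *passive*. Put $h=H/(q+1)$, and divide $[-H,H]$ into $P$ closed intervals $Z_1,\dots,Z_P$ of length $2H/P=h/(T+1)$. Assign *value intervals* as follows.

- The active pair $i_a$ receives the intervals $[(j-1)h,(j+1)h]$, $j\in\mathcal L_a$. We call $j$ the *level*.
- Each passive pair receives $Z_1,\dots,Z_P$.

For each pair $i$, divide $[-r_i,r_i]$ into $2P+1$ closed parts of equal length. Match the value intervals, in increasing order, with the second part, the fourth part, and so on. Insert knots at the ends of each matched part, so that both functions map it onto its value interval. The matched parts are the *cells*. The cells of one pair are disjoint, and initially all cells are *live*.

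**Step 2 (Answers)** Answer the next $T$ evaluations one at a time. Suppose that a function of pair $i$ is requested at the local coordinate $t$. If $t$ lies in a live cell of this pair, record a *hit* on that cell and proceed as follows.

- If the pair is active and the cell now has at most $W$ hits, replace the cell by its closed first or last third, chosen so that it does not contain $t$. Insert one knot so that this third is mapped onto the whole value interval. The cell stays live and keeps its level and its hit count.
- Otherwise the cell ceases to be live.

Then, whether or not there was a hit, answer from the current function.

**Step 3 (Selection)** Let $\nu(a,j)$ be the number of hits on the cell of level $j$ in pair $i_a$. Choose $j_0,\dots,j_{2q}$ by Lemma 3.2. Then
$$\sum_{a=1}^{2q}\nu(a,j_a)\le W. \tag{4.4}$$

Call $Z\in\{Z_1,\dots,Z_P\}$ *clean* if no passive cell with value interval $Z$ or $-Z$ was hit in this phase. For $a=1,\dots,2q$, let $w_a$ be the midpoint of a clean interval lying between $j_{a-1}h$ and $j_ah$. Put $w_{2q+1}=-w_1$. With $i_0=0$ and $i_{2q+1}=m+1$, define
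$$z_i=w_a\qquad\text{for } i_{a-1}<i\le i_a,\quad a=1,\dots,2q+1 .$$

For $i=i_a$, let $I_i$ be the cell of level $j_a$, and put $\nu_i=\nu(a,j_a)$. For a passive pair $i$, let $I_i$ be the cell whose value interval has the midpoint $z_i=z_{i+1}$, and put $\nu_i=0$.

**Step 4 (New windows)** For $i\geq 2$ let $v_i$ be the midpoint of $I_i$. Choose $v_1$ in the closed middle half of $I_1$ so that
$$|\bar x_1+v_1-x_1^N|\ge\frac{|I_1|}{4T}\qquad\text{for } sT\le N<(s+1)T . \tag{4.5}$$
Put $u_i=v_i-z_{i+1}$ and $\bar x'=\bar x+(v_1,u_1,\dots,v_m,u_m)^T$. Set
$$\begin{aligned}H'&=H/S, & d_i'&=d_i+\nu_i &&\text{if the epoch continues,}\\ H'&=9^{-W}H/S, & d_i'&=0&&\text{if the epoch ends.}\end{aligned}$$
Insert the knots that (A) requires for $\bar x'$, $H'$ and $d_i'$, and start the next phase with these data.

**Lemma 4.1** *Under (4.2), all choices in the construction are possible, all knots satisfy (4.3), and (A) holds at the start of every phase. The new windows of pair $i$ lie in $I_i$, which is a live cell.*

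Proof: We use induction on the phases. The initial data satisfy (A) and (4.3).

*Steps 1 and 2.* By (4.4), the sum of the $d_i$ grows by at most $W$ in a phase. It is zero at the start of an epoch, so it is at most $(q-1)W$ at the start of any phase. Hence at most $q-1$ of the $3q$ pairs have $d_i\ge W$, and $2q$ active pairs can be chosen.

A number $d_i$ grows only when it is less than $W$, and then by at most $W$. Thus $d_i<2W$ always. An active cell has $d_i<W$ and is shortened at most $W$ times, while a passive cell is never shortened. Consequently, during Steps 1 and 2, the abscissas of consecutive knots in a window differ by at least
$$9^{-W}\,\frac{2\Lambda H}{2P+1}\ \ge\ 9^{-W}\,\frac{\Lambda H}{2P}=32H. \tag{4.6}$$
Their ordinates are nondecreasing and lie in $[-H,H]$. This gives (4.3). By (A) and the rule in Step 2, a live cell contains no point at which either function of its pair has been evaluated.

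*Step 3.* Exactly $T+1$ of the intervals $Z_1,\dots,Z_P$ lie between $j_{a-1}h$ and $j_ah$. They all lie on the same side of zero, so one evaluation spoils at most one of them. Hence one of them is clean.

If $Z$ is clean, so is $-Z$. The selected passive cells are therefore live. The selected active cells are live by (4.4). We claim that, for every pair $i$,
$$\text{the value interval of } I_i \text{ contains all points within } H/P \text{ of } z_i \text{ or of } z_{i+1}. \tag{4.7}$$
For passive pairs this holds by definition. For $i=i_a$ we have $z_i=w_a$ and $z_{i+1}=w_{a+1}$. Each of these is the midpoint of an interval of length $2H/P$ lying between $j_ah$ and a neighbouring multiple of $h$. For $w_{2q+1}=-w_1$, this follows from $j_{2q}=-j_0$. Thus (4.7) holds.

*Step 4.* The approximations in (4.5) are determined by answers already given. The $T$ open intervals excluded by (4.5) have total length $|I_1|/2$. They cannot cover the closed middle half of $I_1$, so $v_1$ exists.

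Since $z_{m+1}=-z_1$, the numbers $z_i$ are those that (3.1) assigns to $\bar x'-\bar x$. By (3.2), the new centres $(\bar x_k',\bar y_k')$ of pair $i$ have the local coordinates
$$(v_i,\ z_i-\eta v_i)\qquad\text{and}\qquad(v_i-z_{i+1},\ z_{i+1}).$$
From (4.2) and $|v_i|\le\Lambda H$ we get
$$\eta|v_i|+H'\le\frac H{2P}+\frac H{16P}<\frac HP .$$
By (4.7), the ordinates of the new knots lie in the value interval of $I_i$.

We have $d_i+\nu_i<2W$ and $|I_i|\ge3^{-\nu_i}r_i/(2P)$. In both cases of Step 4, therefore,
$$r_i'\le\frac{3^{-\nu_i}r_i}S\le\frac{|I_i|}{8T}. \tag{4.8}$$
Moreover, $|z_{i+1}|\le H$, and $|I_i|\ge32H$ by (4.6). So the abscissas of the new knots lie in $I_i$, and their distance from its ends is at least
$$\frac{|I_i|}4-H-\frac{|I_i|}8\ge3H .$$
The rise on each of the two outer pieces of $I_i$ is at most $2H$, so these pieces satisfy (4.3). The new window satisfies (4.3) because $r_i'\ge9^{-W}\Lambda H'>H'$. It lies in a live cell and hence contains no evaluation point. This proves (A) for the next phase. ∎

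**Lemma 4.2** *The functions of the construction converge uniformly to an admissible function $\phi$ with Lipschitz constant 1. After any evaluation has been answered, the evaluated function remains unchanged in a neighbourhood of the evaluation point. The solution $x^*$ of (1.1) for $M_\eta$ and $\phi$ satisfies $F(x^*)=0$, and $x_k^*$ lies in every window of $\phi_k$.*

Proof: From a given phase on, each function changes only in its current window, and by at most $2H$ in total. Since $H\to0$, the functions converge uniformly. Monotonicity and the Lipschitz constant pass to the limit.

After an evaluation, all further changes take place in the cells that are then live. These are finitely many closed intervals, and none contains the evaluation point. This proves the second assertion.

The windows are nested and shrink to a point $\hat x\in[1,3]^{2m}$, and $\bar x\to\hat x$. In every phase, (A) and monotonicity give
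$$\|\phi(\hat x)+M_\eta\bar x\|\le H.$$
Hence $M_\eta\hat x+\phi(\hat x)=0$. Since $\hat x>0$, it solves (1.1). By Lemma 3.1 it is the only solution. ∎

We can now prove the main result.

**Theorem 4.1** *Let $n\ge6$ and $q=\lfloor n/6\rfloor$. Let $\eta$ satisfy (4.2), and let $M$ be the block diagonal P-matrix formed by $M_\eta$ and the identity matrix of order $n-6q$. For every deterministic method there is an admissible $\phi$ with Lipschitz constant 1 such that $x^*\in[1,3]^n$ and*
$$\|x^N-x^*\|\ \ge\ 16^{-W}\,2^{-8N/(q(q+1))}\ \ge\ 16^{-W}\,2^{-500N/n^2}\qquad\text{for all } N\ge0. \tag{4.9}$$
*This remains true if an evaluation returns the germ of $\phi_k$ at $t$, and thus also all one-sided derivatives that exist there. Both $\eta_0$ and $16^{-W}$ are at least $n^{-Cn}$, where $C$ is an absolute constant.*

Proof: For $k>6q$ put $\phi_k\equiv-2$, so that $x_k^*=2$. Evaluations of these components are counted but hit no cell. Obtain the other components from the construction.

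By Lemma 4.2, all answers given during the construction, including germs, are correct for the limit $\phi$. The method is deterministic. When applied to $\phi$, it therefore makes the same evaluations and produces the same $x^N$.

Let $sT\le N<(s+1)T$, and consider phase $s$. From (4.5), (4.8) and $|x_1^*-\bar x_1'|\le r_1'$ we obtain
$$|x_1^N-x_1^*|\ \ge\ \frac{|I_1|}{4T}-r_1'\ \ge\ r_1' .$$
This phase belongs to epoch $E=\lfloor N/(qT)\rfloor$, where epochs are numbered from zero. The number $r_1$ decreases from phase to phase. It is initially 1, and at the start of epoch $E+1$ it equals $(9^WS^q)^{-(E+1)}$. By (4.1) and the definition of $T$,
$$r_1'\ \ge\ 16^{-W(E+1)}\ \ge\ 16^{-W}\,2^{-4WN/(qT)}\ =\ 16^{-W}\,2^{-8N/(q(q+1))}.$$

The second inequality in (4.9) follows from $n^2\le(6q+5)^2\le61\,q(q+1)$. The last assertion follows from $W=O(n\log n)$ and $\eta_0=9^{-W}/(128P^2)$. ∎

Define the best guaranteed convergence factor per evaluation by
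$$\rho_n=\sup_M\ \inf_{\text{methods}}\ \sup_\phi\ \limsup_{N\to\infty}\|x^N-x^*\|^{1/N},$$
where $M$ ranges over the $n\times n$ P-matrices and $\phi$ over the admissible functions. Theorem 4.1 and (2.2) give the following result.

**Corollary 4.1** *For deterministic methods and $n\ge6$,*
$$2^{-500/n^2}\le\rho_n\le2^{-1/(2n^2)} .$$
*The same bounds hold if $\phi$ is required to have Lipschitz constant 1, or if the methods must evaluate whole vectors $\phi(x)$ at a cost of $n$ evaluations each. In particular, the factor per $n$ evaluations is $\rho_n^{\,n}=1-\Theta(1/n)$.*

Thus, in the worst case over P-matrices, the freedom to select components and to order their evaluation saves at most a constant factor. We have not optimized the constants.

**Remark 4.1** The projection method of [1] also uses slope enclosures. Theorem 4.1 remains valid if a method can obtain, at the price of two evaluations, the smallest closed interval containing all slopes of $\phi_k$ on $[t_0,t_1]$, where $t_0<t_1$.

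To see this, treat $t_0$ and $t_1$ as evaluation points. Each live cell is then contained in $[t_0,t_1]$ or disjoint from it. If no live cell is contained in $[t_0,t_1]$, then $\phi_k$ is already final there. Otherwise the enclosure is $[0,1]$, both for the current function and for the limit. Indeed, away from $x_k^*$ both are locally piecewise linear with slopes 0 and 1. Their rise over a live cell lies strictly between zero and its length, so both slopes occur.

Hence no deterministic extension of the projection method that uses $O(n)$ values and slope enclosures per iteration can guarantee a factor better than $1-O(1/n)$ per iteration for all P-matrices.

**Remark 4.2** Regularization at the origin does not remove the obstruction. If $0<\epsilon\le1$ and $\phi$ is replaced by $\phi+\epsilon e$, the same $x^*$ solves the regularized equation $\min(x,F(x))=\epsilon e$ of [1].

One may also add the known function $\operatorname{mid}(0,1,t)^p-1$, with $0<p<1$, to each $\phi_k$. This changes neither $x^*$ nor the information in an evaluation. So (4.9) also holds for functions with the singularity $t^p$ at the origin.

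**Remark 4.3** The limit $\phi$ has infinitely many linear pieces, which accumulate at $x^*$. For any prescribed $N_0$, finitely many pieces suffice to obtain (4.9) for all $N\le N_0$. It is enough to stop after a sufficiently late phase. The current function then satisfies $\phi(\bar x)=-M_\eta\bar x$, so $\bar x$ is the exact solution.

**Remark 4.4** The theorem counts evaluations, and the exact solution of a scalar equation is a stronger operation. Given $z_1$, solve successively
$$\eta v_i+\phi_{2i-1}(v_i)=z_i,\qquad u_i+\phi_{2i}(u_i)=v_i,\qquad z_{i+1}=\phi_{2i}(u_i)$$
for $i=1,\dots,m$. All these quantities are nondecreasing Lipschitz functions of $z_1$. Bisection applied to $z_1+z_{m+1}=0$ therefore solves the problems of Theorem 4.1 with at most $n$ scalar equations per binary digit. Replacing exact scalar solutions by evaluations must, in the worst case, cost a factor of order $n$, however the work is shared among the equations.

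**Remark 4.5** The proof uses both the determinism of the method and the smallness of $\eta$. We leave open whether the order $n^2$ persists for randomized methods, or for matrices whose $\kappa$ is bounded by a polynomial in $n$.
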